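# How Large Must a Fixed Batch Be? Near-Matching Quadratic Bounds on Passive Leakage in Vertical Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Encrypted protocols for vertical logistic regression give each party its own block of the gradient at every iteration. Hu et al. showed that this can expose individual records when the batch size $s$ is at most the party's number of features. We study larger batches, for honest-but-curious parties and fixed batches visited cyclically. Gradients are delivered at high precision: they are stochastically rounded, or perturbed by Gaussian noise, at a scale $\sigma$ below an inverse polynomial in the number of iterations and the dimension $d$. In this model, the batch size needed to rule out attacks is the *square* of the dimension, up to logarithmic factors.

First, suppose that the iterates are bounded, and so is the learning rate times the number of batches. Then the entire transcript can be simulated from $O(d^2\log^3(1/\sigma))$ bits per batch, even for the exact logistic loss. If the records are independent and $s$ is much larger than this, every attack has small advantage on the average individual. For full-batch training with Gaussian noise, $d$ can be replaced by the attacker's own dimension $d_B$, at the cost of more logarithms.

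Second, the square is necessary. On well-conditioned data with $s\le d_B(d_B+1)/2$, small Gaussian noise lets a passive party recover the model's confidence on every individual in polynomially many iterations. The attack allows any learning rate up to $1$ for full batches, and needs an inverse-polynomial learning rate otherwise.

## 1 Introduction

In vertical logistic regression (VLR), two parties hold different features of the same $n$ individuals and train a model together. Party $A$ has $d_A$ features and the labels, and Party $B$ has $d_B$ features. Encryption hides the per-sample quantities, so a party learns only its own block of each batch gradient [2]. The traditional security argument counts equations: the party receives too few of them to solve for the unknown data [3].

Hu et al. [1] abstracted these protocols as a *gradient oracle* and showed where that argument fails. If $s\le d_B$, one gradient determines the residual of every sample in the batch, which yields the labels under small initialization. Their defense adds noise that grows with the number of epochs.

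This leaves open whether a large batch protects against a passive party. Counting cannot settle the question. After $e$ epochs, $B$ has received $ed_B/s$ numbers per individual, so for every batch size the equations eventually outnumber the unknowns. The exact logistic loss also offers no short list of sufficient statistics for the features.

We answer the question for fixed batches and high-precision randomized gradients. Write $d=d_A+d_B$, let $m=n/s$ be the number of batches, and let $\eta\le1$ be the learning rate. Our contributions are as follows.

- **A privacy guarantee for long training runs.** Suppose that the iterates have norm at most $R$, that $\eta m=O(1)$, and that $\sigma\le\alpha/(T^3d^{3/2})$. Then all $T$ gradients of all parties can be simulated, within statistical distance $\alpha$, from $O(Rmd^2\log^3(R/\sigma))$ bits (Theorem 4.1). For independent records, every attack has average advantage $\tilde O(\sqrt{Rd^2/s})+\alpha$ (Corollary 4.2). Thus $T$ enters only through logarithms.
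- **A bound in the attacker's own dimension.** For full-batch training with Gaussian noise, under the same conditions, $\tilde O(R^4d_B^2)$ bits suffice to simulate $B$'s view (Theorem 4.3). The dimension $d_A$ enters only through $\log(1/\sigma)$.
- **A passive attack up to quadratic batch size.** Take the logistic loss, small Gaussian noise and well-conditioned data with $s\le d_B(d_B+1)/2$. Party $B$ can then recover the model's confidence on every individual (Theorem 5.1). When $m>1$, this needs a small learning rate. On an explicit distribution, $B$ recovers almost all values of $A$'s binary feature, so both upper bounds are tight up to logarithmic factors for constant $R$ (Corollary 5.2).

One mechanism explains both sides. The noise is fed back into the model, so it probes the loss near the training path. At high precision this probing reveals Hessians and essentially nothing more. The Hessians along the path have a short description, but a $d_B\times d_B$ Hessian block is large enough to resolve about $d_B^2/2$ individuals.

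Section 2 sets up the model and Section 3 describes the training path. Section 4 proves the privacy guarantees, Section 5 presents the attack, and Section 6 concludes.

### 1.1 Related Works

**Privacy Leakage of Vertical Federated Learning.** The passive attacks of [1] on a party that holds features assume that the batch size is at most a feature dimension. The recovery guarantee of [4] has a similar rank condition. CAFE [5] attacks large batches by exploiting batch indices that change between iterations. Our attack uses neither changing batches nor any deviation from the protocol.

**Guarantees over Many Iterations.** The mutual information bounds for secure aggregation [6] and for noisy iterative algorithms [7] add one term per iteration. Differential privacy bounds that stop growing are known when substantial noise is added and only the last iterate is released [8]. We release every iterate and add negligible noise. In exchange, our guarantee for individuals is distributional. The step from a short description to a small advantage is standard; see, for example, [9].

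**Structure of Training Paths.** For quadratic losses, low-rank approximation of the path follows from known results on structured matrices [10, 11]. Our nonlinear, cyclic version adapts two ideas from evolution equations: Brezis's $1/t$ smoothing estimate [12] and Angenent's time-rescaling proof of analyticity [13]. Our assumption on the loss is a form of Bach's generalized self-concordance [14]. Reading curvature from stationary noise is the fluctuation–dissipation principle, applied to stochastic gradient descent in [15].

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.1 VLR with Fixed Batches

The records are $D_i=(x_i,y_i)$, with $x_i=(x_i^A,x_i^B)$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. They are split into batches $\mathcal B_1,\dots,\mathcal B_m$ of size $s$. Let
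$$L_b(\theta)=\frac1s\sum_{i\in\mathcal B_b}\ell(\theta^\top x_i,y_i),\qquad L=\frac1m\sum_b L_b .$$
Iteration $t$ uses batch $b(t)\equiv t \pmod m$, and there are $T=me$ iterations. The *exact iterates* and their gradients and Hessians are
$$\theta_t=\theta_{t-1}-\eta g_t,\qquad g_t=\nabla L_{b(t)}(\theta_{t-1}),\qquad H_t=\nabla^2L_{b(t)}(\theta_{t-1}).$$
We assume $0<\eta\le1$ and put $\mu=1+\eta m$. For $R\ge1$, a run is *$R$-bounded* if $\|\theta_t\|\le R$ for all $t\le T$. The analysis of the defense in [1] also assumes bounded iterates.

**Assumption 2.1.** For each label, $\ell=\ell(\cdot,y)$ is holomorphic on $|\mathrm{Im}\,z|<1/2$ and real on $\mathbb R$. Moreover $|\ell'(0)|\le1$, and for real $a$ and complex $|z|<1/2$,
$$0<\ell''(a)\le 1/4,\qquad |\ell''(a+z)|\le2\ell''(a).$$

The Taylor loss $(a-2y)^2/8$ used in [1] satisfies the assumption. So does the logistic loss $-\log S(ya)$, where $S$ is the sigmoid. Indeed,
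$$\ell''(a+z)/\ell''(a)=\big(S(a)\exp(z/2)+S(-a)\exp(-z/2)\big)^{-2},$$
and the expression in parentheses is within $\exp(1/4)-1<0.285$ of $1$.

Cauchy's estimates give
$$\ell''(a+z)=\ell''(a)\Big(1+\sum_{p\ge1}c_p(a)z^p\Big),\qquad |c_p(a)|\le2^{p+1}.\tag{1}$$
In particular $|\ell'''|\le1$ on $\mathbb R$. Each $L_b$ is therefore convex, with a $\frac14$-Lipschitz gradient and a $1$-Lipschitz Hessian, and each gradient step is nonexpansive.

### 2.2 Threat Model

**Gradient oracle.** The actual iterates start at $\tilde\theta_0=\theta_0$ and follow
$$\hat g_t\sim\mathcal O\big(\nabla L_{b(t)}(\tilde\theta_{t-1})\big),\qquad \tilde\theta_t=\tilde\theta_{t-1}-\eta\hat g_t .$$
Party $B$ sees the block $\hat g^B_t$, and Party $A$ sees $\hat g_t^A$. The oracle $\mathcal O$ uses fresh coins hidden from both parties. We consider two oracles:

- The *Gaussian oracle* adds $\mathcal N(0,\sigma^2I)$ noise.
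- The *rounding oracle* maps each coordinate $g$ to $\sigma\lfloor g/\sigma+U\rfloor$, with $U$ uniform on $[0,1]$.

Both satisfy
$$\mathbb E\|\mathcal O(g)-g\|^2\le\sigma^2d,\qquad \mathrm{TV}(\mathcal O(g),\mathcal O(g'))\le\sqrt d\,\|g-g'\|/\sigma.\tag{2}$$

**Adversary.** The parties follow the protocol and have unlimited computing power. The batches and all hyperparameters are public.

**Definition 2.2.** A view of the gradients has *$(K,\alpha)$-bounded leakage* if there are a $K$-bit summary of $(D_1,\dots,D_n,\theta_0)$ and a randomized simulator with the following property. For every $R$-bounded run, the simulator, given only the summary and the public parameters, produces the view up to total variation distance $\alpha$.

**Adversary's objective.** For each $i$, the adversary knows some function $W_i$ of $D_i$, such as $x_i^B$. It makes a guess about each individual, scored by an arbitrary $[0,1]$-valued function of the guess and $D_i$. Its *advantage* on $i$ is its expected score minus the best expected score obtainable from $W_i$ alone. This covers label inference and feature reconstruction.

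## 3 Structure of the Training Path

Write $\theta_{k,b}=\theta_{km+b}$ for $0\le b\le m$. Define the tube $\mathcal T=\{\theta\in\mathbb C^d:\|\mathrm{Im}\,\theta\|<1/12\}$.

**Theorem 3.1.** For $0<\epsilon\le1/2$ there is a subspace $\mathcal V\subseteq\mathbb R^e$, depending only on $e,\mu,R,\epsilon$, with
$$\dim\mathcal V=O\big(\mu^3R\log(2e)\log(1/\epsilon)\big),$$
such that the following holds. Let $F$ be holomorphic on $\mathcal T$, real on $\mathbb R^d$, and bounded by $M$ on $\mathcal T\cap\{\|\theta\|\le R+1\}$. Under Assumption 2.1, for every $R$-bounded run and every $b$, the sequence $(F(\theta_{k,b}))_{0\le k<e}$ is within $M\epsilon$ of $\mathcal V$ in the maximum norm.

The proof uses two lemmas, both proved in Appendix A. The first bounds the movement per epoch. Let $u_k=\theta_{k+1,0}-\theta_{k,0}$ and $v_k=\|u_k\|$.

**Lemma 3.2.** The sequence $v_k$ is nonincreasing. In an $R$-bounded run, $v_k\le C\mu^2R/(k+1)$ for all $k<e$.

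The second bounds differences of all orders. For a sequence $f=(f_0,\dots,f_N)$, put $\partial f_k=f_k-f_{k-1}$ and define
$$f_k^{[j]}=\binom kj\partial^jf_k,\qquad \|f\|_\rho=\sum_{j\ge0}\rho^j\max_k\|f^{[j]}_k\|,\qquad\rho=\frac1{12\mu}.$$
We set $f_k^{[j]}=0$ for $j>k$ and for $j<0$. With $\dot f_k=f_{k+1}-f_k$, Pascal's rule and the discrete Leibniz rule give
$$f^{[j]}_{k+1}=f_k^{[j]}+\dot f_k^{[j]}+\dot f_k^{[j-1]},\tag{3}$$
$$(fg)_k^{[j]}=\sum_{p=0}^{\min(j,k)}f_{k-p}^{[j-p]}\,g_k^{[p]}.\tag{4}$$
Identity (4) holds for every bilinear product. In particular, $\|\cdot\|_\rho$ is submultiplicative.

**Lemma 3.3.** Suppose $Nv_{k_0}\le1/2400$. For each $b$, the sequence $\delta_{k,b}=\theta_{k_0+k,b}-\theta_{k_0,b}$, $0\le k\le N$, satisfies $\|\delta_{\cdot,b}\|_\rho\le1/200$.

*Proof of Theorem 3.1.* We partition $\{0,\dots,e-1\}$ into blocks, starting from the right. If $k$ is the largest index not yet covered, set $N=\lfloor ck/(\mu^2R)\rfloor$ and take the block $\{k-h:0\le h\le\rho N/2\}$. It has $\Omega((k+1)/(\mu^3R))$ elements, so there are $O(\mu^3R\log(2e))$ blocks. Let $\mathcal V$ consist of the sequences that are polynomials of degree at most $J=\lceil\log_2(1/\epsilon)\rceil$ on each block.

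Fix a block. For small $c$, Lemma 3.2 shows that Lemma 3.3 applies with $k_0=k-N$. Expand
$$F(\theta_{k_0,b}+\delta)=\sum_pF_p(\delta,\dots,\delta)$$
in symmetric multilinear forms. Cauchy's estimates and polarization give $\|F_p\|\le M\,12^pp^p/p!\le M\,36^p$. By (4), the sequence $f_l=F(\theta_{k_0+l,b})$ therefore satisfies
$$\|f\|_\rho\le M\sum_p(36/200)^p\le2M.$$
Newton's backward formula reads
$$f_{N-h}=\sum_{j=0}^N(-1)^j\binom hj\binom Nj^{-1}f_N^{[j]}.$$
The $j$-th term is a polynomial of degree at most $j$ in $h$. On the block, its absolute value is at most $2^{-j}\rho^j|f_N^{[j]}|$, because $\binom hj/\binom Nj\le(h/N)^j$. The terms with $j>J$ thus sum to at most $2^{-J}M\le M\epsilon$. ∎

## 4 Privacy Analysis for Large Batches

Fix $\alpha\in(0,1/2]$. In this section Assumption 2.1 holds, and the precision satisfies
$$\sigma\le\frac{\alpha}{T^3d^{3/2}}.\tag{5}$$
Such noise barely changes the model. By nonexpansiveness and (2), the deviation $\delta_t=\tilde\theta_t-\theta_t$ obeys
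$$\mathbb E\|\delta_t\|^2\le T^2\sigma^2d.\tag{6}$$

### 4.1 The Whole Transcript

**Theorem 4.1.** Under (5), for either oracle, the transcript $(\hat g_1,\dots,\hat g_T)$ has $(K,\alpha)$-bounded leakage with
$$K=O\big(\mu^3R\,m\,d^2\log(2e)\log^2(R/\sigma)\big).$$

The transcript contains all coordinates, so the theorem covers any number of parties and any passive coalition.

*Proof.* **The summary.** The entries of $\nabla L_b$ and $\nabla^2L_b$ satisfy the hypotheses of Theorem 3.1 with $M=2R$. In the maximum norm, the ball of radius $2M$ in $\mathcal V$ has an $M\epsilon$-net of size at most $(5/\epsilon)^{\dim\mathcal V}$. Hence $O(\dim\mathcal V\cdot\log(1/\epsilon))$ bits describe one entry, for one batch and all epochs, within $2M\epsilon$.

Do this for all $m(d+d^2)$ entries, with $\epsilon=\sigma^2/(24Rd)$. The summary has the stated length. It specifies $\bar g_t$ and $\bar H_t$ with
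$$\|\bar g_t-g_t\|\le\nu,\qquad\|\bar H_t-H_t\|\le\nu,\qquad \nu:=\sigma^2/6.$$

**The simulator.** Having produced $\hat g_1,\dots,\hat g_{t-1}$, it computes $\bar\delta_{t-1}=-\eta\sum_{\tau<t}(\hat g_\tau-\bar g_\tau)$ and samples
$$\hat g_t\sim\mathcal O(\bar g_t+\bar H_t\bar\delta_{t-1}).$$

**Comparison.** Given the same history, the real oracle is applied to $\nabla L_{b(t)}(\theta_{t-1}+\delta_{t-1})$, where $\delta_{t-1}=-\eta\sum_{\tau<t}(\hat g_\tau-g_\tau)$. We have $\|\delta_{t-1}-\bar\delta_{t-1}\|\le T\nu$ and $\|\bar H_t\|\le1$. By Taylor's theorem, the two oracle inputs differ by at most
$$\tfrac12\|\delta_{t-1}\|^2+\nu\,(1+\|\delta_{t-1}\|+T).$$
By (5) and (6), this has expectation at most $\frac12T^2\sigma^2d+3T\nu$ in the real process.

Couple the two processes maximally at each step until they first disagree. By (2), they ever disagree with probability at most
$$\frac{T\sqrt d}{\sigma}\Big(\frac12T^2\sigma^2d+3T\nu\Big)\le\frac\alpha2+\frac\alpha2.\tag{7}$$
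∎

**Corollary 4.2.** Fix $\theta_0$. Suppose that the records are independent and that the run is $R$-bounded with probability at least $1-\beta$. If a view has $(K,\alpha)$-bounded leakage, then every adversary's advantage, averaged over the individuals, is at most
$$\sqrt{K/n}+\alpha+\beta .$$
For the whole transcript, the first term is $O\big(\sqrt{\mu^3Rd^2\log^3(R/\sigma)/s}\big)$.

*Proof.* Let $Z$ be the summary, defined arbitrarily on runs that are not $R$-bounded. Replacing the view by its simulation changes each expected score by at most $\alpha+\beta$.

The records are independent given $W=(W_1,\dots,W_n)$, so
$$\sum_iI(D_i;Z\mid W)\le I(D_1,\dots,D_n;Z\mid W)\le K\ln2.$$
By Pinsker's inequality, making $D_i$ and $Z$ independent given $W$ changes the $i$-th expected score by at most $\sqrt{I(D_i;Z\mid W)/2}$. After that change, the guess is independent of $D_i$ given $W_i$, so it has no advantage. Average over $i$ and apply Jensen's inequality. ∎

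### 4.2 The View of One Party

For the Taylor loss, Theorem 4.1 has an elementary proof, since the first two moments of each batch determine the run. The next theorem does not follow from that argument even for the Taylor loss, because it allows $d_A$ to be much larger than $n$.

**Theorem 4.3.** Let $m=1$ and use the Gaussian oracle. Under (5), the view $(\hat g^B_1,\dots,\hat g^B_T)$ has $(K,\alpha)$-bounded leakage with
$$K=O\big(R^4d_B^2\log^9(R/\sigma)\big).$$
The same holds for any fixed set of coordinates, with its size in place of $d_B$.

The proof is in Appendix B. The view is nearly Gaussian, and its covariance is built from the response of $B$'s coordinates to earlier noise. Theorem 3.1 compresses this response both in the time of the noise and in the elapsed time. Party $A$'s coordinates then appear only inside inner products.

## 5 A Passive Attack up to Quadratic Batch Size

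For the logistic loss, $B$'s block of the Hessian is
$$\nabla^2L_b(\theta)^{BB}=\frac1s\sum_{i\in\mathcal B_b}S'(\theta^\top x_i)\,x_i^B(x_i^B)^\top.\tag{8}$$
Party $B$ knows the matrices $x_i^B(x_i^B)^\top$, and up to $d_B(d_B+1)/2$ of them can be linearly independent. It remains to estimate the left side passively, while $A$'s weights fluctuate unobserved.

**Algorithm 1 (passive attack by Party $B$).** The inputs are a burn-in time $T_0$ and a sample count $N$. For each batch $b$:

1. Let $t_0<\dots<t_N$ be the first $N+1$ iterations after $T_0+m$ that use batch $b$.
2. Correlate the gradient with $B$'s own displacement over the preceding two epochs:
$$\hat H_b=\frac1{Nm\eta^2\sigma^2}\sum_{k=1}^N\big(\hat g^B_{t_k}-\hat g^B_{t_0}\big)\big(\tilde\theta^B_{t_k-1}-\tilde\theta^B_{t_k-1-2m}\big)^\top.$$
3. Output the numbers $\hat w_i$ that minimize $\big\|\hat H_b-\frac1s\sum_{i\in\mathcal B_b}\hat w_ix_i^B(x_i^B)^\top\big\|_F$.

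**Theorem 5.1.** Use the logistic loss and the Gaussian oracle. Suppose that $L$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le R$. Suppose also that, for some $\lambda,\gamma>0$, every batch satisfies:

1. $\nabla^2L_b\succeq\lambda I$ on the ball of radius $R+2$ around $\theta^*$;
2. $\big\|\sum_{i\in\mathcal B_b}a_ix_i^B(x_i^B)^\top\big\|_F\ge\gamma\max_i|a_i|$ for all real $(a_i)$.

Let $\epsilon,\alpha\in(0,1/2]$. If $m>1$, assume in addition that $\eta\le c\,\epsilon\gamma\lambda^2/(n\sqrt d)$.

Then there is a polynomial $P$ in $n,d,R,1/\lambda,1/\gamma,1/\eta,1/\epsilon,1/\alpha$ with the following property. Whenever $\sigma\le1/P$ and $T\ge P\log(1/\sigma)$, Algorithm 1 with suitable $T_0,N$ achieves
$$\max_i\big|\hat w_i-S'(x_i^\top\theta^*)\big|\le\epsilon$$
with probability at least $1-\alpha$.

The recovered quantity is $p_i(1-p_i)$, where $p_i$ is the model's predicted probability for individual $i$. It determines the confidence $\max(p_i,1-p_i)$ and leaves two candidates for $A$'s part of the score. If the data have a density, as in [1], and a minimizer exists, then both conditions hold almost surely for some $\lambda,\gamma>0$ whenever $d\le s\le d_B(d_B+1)/2$.

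*Proof.* **Step 1: the limit cycle.** Let $\kappa=\eta m$. We find an $m$-periodic solution $\theta_t^*$ of the exact recursion. For $m=1$, take $\theta_t^*=\theta^*$.

For $m>1$, we have $\lambda\le1/4$ and $\gamma\le1$, so $\kappa\le\lambda/4$. Since $|\ell'|\le1$, a point moves by at most $\kappa$ during an epoch. The epoch map $\Psi$ therefore satisfies $\|\Psi(\theta^*)-\theta^*\|\le\kappa^2/4$, and it is $(1-\kappa\lambda/2)$-Lipschitz on the unit ball around $\theta^*$. It thus has a fixed point within $\kappa/(2\lambda)$ of $\theta^*$. The resulting cycle satisfies
$$\|\theta_t^*-\theta^*\|\le\kappa/\lambda\le1/4.\tag{9}$$

**Step 2: the linear process.** Let $H_t^*=\nabla^2L_{b(t)}(\theta^*_{t-1})$. Extend the oracle noise $\xi_t$ independently to $t\le0$. Let $\zeta_t$ be the periodically stationary Gaussian solution of
$$\zeta_t=\zeta_{t-1}-\eta h_t,\qquad h_t=H_t^*\zeta_{t-1}+\xi_t.$$
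Fix $t$. Let $\Phi=(I-\eta H^*_{t-1})\cdots(I-\eta H^*_{t-m})$ and $\Sigma=\mathrm{Cov}(\zeta_{t-1})/(m\eta^2\sigma^2)$. Then $\|\Sigma\|\le1/(\kappa\lambda)$, and
$$\frac{\mathbb E\,h_t(\zeta_{t-1}-\zeta_{t-1-2m})^\top}{m\eta^2\sigma^2}=H_t^*(I-\Phi^2)\Sigma.\tag{10}$$

If $m=1$, then $\Phi$ is symmetric and $\Sigma=\sum_{j\ge0}\Phi^{2j}$. The right side of (10) is then *exactly* $H_t^*$. The $BB$ block of the left side involves only $B$'s coordinates.

If $m>1$, let $\bar H\succeq\lambda I$ be the average of $H^*_t$ over a period. Then $\Phi=I-\kappa\bar H+O(\kappa^2)$ and $\Sigma-\Phi\Sigma\Phi^\top=I+O(\kappa)$. Hence $Y=\kappa\Sigma-\frac12\bar H^{-1}$ satisfies $\bar HY+Y\bar H=O(\kappa/\lambda)$. Since
$$Y=\int_0^\infty\exp(-u\bar H)(\bar HY+Y\bar H)\exp(-u\bar H)\,du,$$
we get $\|Y\|=O(\kappa/\lambda^2)$. It follows that $(I-\Phi^2)\Sigma=I+O(\kappa/\lambda^2)$. By the assumption on $\eta$, the right side of (10) is within $\gamma\epsilon/(4s)$ of $H_t^*$ in Frobenius norm.

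**Step 3: concentration.** Let $\hat H_b[\zeta]$ be the estimator computed from $(h,\zeta)$ instead of $(\hat g,\tilde\theta)$. The map $\xi\mapsto\zeta$ has operator norm at most $\sum_j\eta(1-\eta\lambda)^j=1/\lambda$. So the covariance operator of the whole process $\zeta$ has norm at most $\sigma^2/\lambda^2$.

Since $h_t=(\zeta_{t-1}-\zeta_t)/\eta$, each entry of $\sum_kh_{t_k}(\zeta_{t_k-1}-\zeta_{t_k-1-2m})^\top$ is a quadratic form in $\zeta$ whose matrix has Frobenius norm at most $4\sqrt N/\eta$. Its variance is therefore at most $32N\sigma^4/(\eta^2\lambda^4)$.

In the part of the estimator that contains $h_{t_0}$, the displacements telescope to four terms. Using $\mathbb E\|\zeta_t\|^2\le\eta\sigma^2d/\lambda$, that part has expected norm at most $8\sigma^2d/\lambda$ before normalization.

Altogether, the expected Frobenius distance from $\hat H_b[\zeta]$ to the $BB$ block of (10) is at most $14d/(\sqrt N\eta^3\lambda^2)$. Choose $N$ polynomially large, independently of $\sigma$. By Markov's inequality, with probability at least $1-\alpha/2$ this distance is at most $\gamma\epsilon/(4s)$ for every $b$.

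**Step 4: the nonlinear process.** Set
$$T_0=\Big\lceil\frac{\log((R+1)/\sigma^2)}{\eta\lambda}\Big\rceil,\qquad T_1=T_0+(N+2)m,\qquad r^2=\frac{2(T_1+1)\sigma^2d}{\lambda\alpha}.$$
With probability at least $1-\alpha/2$, we have $\|\zeta_t\|\le r$ for all $0\le t\le T_1$. For $\sigma\le1/P$ we also have $r\le\lambda$.

Put $\varepsilon_t=\tilde\theta_t-\theta_t^*-\zeta_t$. The sequence $\theta_t^*+\zeta_t$ satisfies the noisy recursion up to an error of $\eta r^2/2$ per step. Gradient steps contract by $1-\eta\lambda$ on the ball in condition 1. By induction, both sequences stay in that ball and
$$\|\varepsilon_t\|\le(1-\eta\lambda)^t(R+\tfrac12)+\frac{r^2}{2\lambda}.$$
For $T_0\le t\le T_1$, this is at most $r^2/\lambda\le r$.

We have $\hat g_t=(\tilde\theta_{t-1}-\tilde\theta_t)/\eta$, so the periodic term $\theta_t^*$ cancels from both factors of the estimator. Consequently
$$\|\hat H_b-\hat H_b[\zeta]\|_F\le\frac{Cr^3}{\lambda\eta^3\sigma^2}.$$
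The right side is at most $\sigma\log^{3/2}(1/\sigma)$ times a polynomial in the other parameters. It is at most $\gamma\epsilon/(4s)$ for $\sigma\le1/P$.

**Step 5: solving for the weights.** The three errors put $\hat H_b$ within $3\gamma\epsilon/(4s)$ of (8), evaluated on the cycle. Least squares is an orthogonal projection, so condition 2 bounds the error in each weight by $3\epsilon/4$. For $m>1$, replacing the cycle by $\theta^*$ costs at most $\kappa/\lambda\le\epsilon/4$, by (9). ∎

The attack also succeeds under all the hypotheses of Section 4. The proof of the next statement is in Appendix C.

**Corollary 5.2.** Let $\alpha=0.01$, let $d_B$ be large, and let $m$ be bounded by a fixed polynomial in $d_B$. Take $s=d_B(d_B+1)/2$, $d_A=1$, $\theta_0=0$, the logistic loss and the Gaussian oracle. There exist

- a distribution of i.i.d. records in which $A$'s feature encodes a fair bit independent of $x^B$,
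- a constant $R$ and a learning rate $\eta\le1/m$, with $\eta=1$ if $m=1$, and
- values of $T$ and $1/\sigma$ that are polynomial in $d_B$ and satisfy (5),

such that, with probability at least $0.99$, the run is $R$-bounded and $B$ recovers all but an $O(1/d_B)$ fraction of the bits. Consequently, $(K,0.01)$-bounded leakage of $B$'s view requires $K\ge md_B^2/10$.

**Remark 5.3.** Feedback is the source of the square. Suppose that training used exact gradients and $B$ saw only a noisy copy of them. The proof of Theorem 4.1 would then need only $\bar g_t^B$ in the summary, and $\tilde O(\mu^3Rmd_B)$ bits would suffice.

## 6 Conclusion

We analyzed VLR with fixed batches, passive parties and high-precision randomized gradients. When the iterates and $\eta m$ are bounded, the leakage per batch is at most quadratic in the dimension, with only polylogarithmic dependence on the number of iterations. A passive attack shows that the quadratic dependence is necessary.

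The guarantee for individuals assumes independent records and is not differential privacy. It does not cover reshuffled batches, active parties, deterministic rounding, or the minimax and piecewise approximations considered in [1]. The attack targets scores and features, and it needs training to continue well after convergence. We have not optimized constants or run experiments. It remains open whether the attack works at a constant value of $\eta m$ when there are several batches.

## A Omitted Proofs from Section 3

### Proof of Lemma 3.2

Let $\mathrm{Br}_b(\theta,\theta')=L_b(\theta)-L_b(\theta')-\langle\nabla L_b(\theta'),\theta-\theta'\rangle$, and let $h=\nabla L_b(\theta)-\nabla L_b(\theta')$. Convexity and $\frac14$-smoothness give $\mathrm{Br}_b(\theta,\theta')\ge2\|h\|^2$ [16, Theorem 2.1.5]. Also,
$$\langle h,\theta-\theta'\rangle=\mathrm{Br}_b(\theta,\theta')+\mathrm{Br}_b(\theta',\theta)\ge4\|h\|^2.$$
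So a gradient step applied to both points decreases $\|\theta-\theta'\|^2$ by at least $\eta\langle h,\theta-\theta'\rangle$. We use this fact twice.

**Consecutive epochs.** Define
$$u_{k,b}=\theta_{k+1,b}-\theta_{k,b},\qquad p_{k,b}=\nabla L_b(\theta_{k+1,b-1})-\nabla L_b(\theta_{k,b-1}),$$
and $a_k=\eta\sum_b\langle p_{k,b},u_{k,b-1}\rangle$. Since $u_{k,0}=u_k$ and $u_{k,m}=u_{k+1}$,
$$0\le a_k\le v_k^2-v_{k+1}^2,\qquad\|u_{k,b}-u_k\|\le\eta\sum_{b'}\|p_{k,b'}\|\le\sqrt{\mu a_k}.\tag{11}$$
This proves monotonicity.

**A reference epoch.** We have $v_0\le2R$. Now fix $1\le J<e$, and define
$$h_{k,b}=\nabla L_b(\theta_{k,b-1})-\nabla L_b(\theta_{J,b-1}),\qquad E_k=\eta\sum_b\mathrm{Br}_b(\theta_{k,b-1},\theta_{J,b-1}).$$
Then $\eta\sum_b\|h_{k,b}\|\le\sqrt{\mu E_k}$, and
$$\|\theta_{k,m}-\theta_{J,m}\|^2\le\|\theta_{k,0}-\theta_{J,0}\|^2-E_k.$$
The vectors $\theta_{k+1,0}-\theta_{J,0}$ and $\theta_{k,m}-\theta_{J,m}$ have norm at most $2R$ and differ by $u_J$. Their squared norms thus differ by at most $4Rv_J$. Telescoping gives
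$$\sum_{k<J}E_k\le Q:=4R^2+4JRv_J.$$

**Combining the estimates.** We have $u_k=u_J-\eta\sum_bh_{k,b}$. The definition of $\mathrm{Br}_b$ gives
$$E_{k+1}-E_k\le\eta\sum_b\langle h_{k,b},u_{k,b-1}\rangle+a_k.$$
Together with (11), these yield
$$v_k^2\le\langle u_J,u_k\rangle+E_k-E_{k+1}+a_k+\mu\sqrt{E_ka_k}.$$
Multiply by $k+1$, sum over $k<J$, and put $U=\sum_{k<J}(k+1)v_k^2$. Summation by parts gives four bounds:

- $\|\sum_k(k+1)u_k\|=\|\sum_k(\theta_{J,0}-\theta_{k,0})\|\le2JR$;
- $\sum_k(k+1)(E_k-E_{k+1})\le Q$, since $E_J=0$;
- $\sum_k(k+1)a_k\le\sum_kv_k^2\le U/2+2R^2$;
- $\sum_k(k+1)^2a_k\le2U$.

By Cauchy–Schwarz, $U/2\le3Q/2+\mu\sqrt{2QU}$, and so $U\le C\mu^2Q$. Monotonicity gives $U\ge(Jv_J)^2/2$. Hence $(Jv_J)^2\le C\mu^2(R^2+RJv_J)$, which implies $Jv_J\le C\mu^2R$. ∎

### Proof of Lemma 3.3

For $i\in\mathcal B_b$, let $a_i=x_i^\top\theta_{k_0,b-1}$ and $w_i=\ell''(a_i,y_i)$. Write $u=u_{k_0}$ and $V=N\|u\|$. For $\tau\in[0,1]$, consider the recursion that starts from $\delta_{0,0}=0$ and follows
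$$\delta_{k,b}=\delta_{k,b-1}-\frac\eta s\sum_{i\in\mathcal B_b}w_ir_{k,i}x_i,\qquad\delta_{k+1,0}=\delta_{k,m}+\tau u,\tag{12}$$
where
$$z_{k,i}=x_i^\top\delta_{k,b-1},\qquad w_ir_{k,i}=\ell'(a_i+z_{k,i},y_i)-\ell'(a_i,y_i).$$
At $\tau=1$ the solution is the sequence in the lemma. At $\tau=0$ it is zero.

Put $q=r-z$, and for $f\in\mathbb R^n$ write $|f|^2=\frac\eta s\sum_iw_if_i^2$. Define
$$X_j=\max_{k,b}\|\delta_{k,b}^{[j]}\|,\qquad Y_j^2=\sum_k|r_k^{[j]}|^2,\qquad Q_j^2=\sum_k|q_k^{[j]}|^2.$$
Let $X=\sum_j\rho^jX_j$, and define $Y$ and $Q$ in the same way. We show that $X\le1/100$ implies $X\le1/200$. Since $X$ is continuous in $\tau$ and vanishes at $\tau=0$, this proves the lemma.

**Energy within an epoch.** Fix $j$. Until (15) we omit the superscript $[j]$ and write $r'$ for $r^{[j-1]}$. The first equation in (12) and the definition of $z$ are linear, with coefficients independent of $k$. They therefore hold for the transformed sequences.

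Let $|\cdot|_b$ and $\langle\cdot,\cdot\rangle_b$ denote the weighted norm and inner product restricted to $\mathcal B_b$. By Cauchy–Schwarz, the step in (12) has squared norm at most $\frac14|r_k|_b^2$. Moreover $2\langle z_k,r_k\rangle_b\ge|r_k|_b^2-|q_k|_b^2$. Hence
$$\|\delta_{k,b}\|^2\le\|\delta_{k,b-1}\|^2-\tfrac34|r_k|_b^2+|q_k|_b^2.\tag{13}$$

**Energy between epochs.** Identity (3) gives
$$\delta_{k+1,0}=\delta_{k,m}+G_k+\tau u\,\mathbf 1_{j\le1},\qquad G_k=-\frac\eta s\sum_iw_ir'_{k,i}x_i.$$
Since $\frac\eta s\sum_iw_i\le\eta m/4$, we have
$$\|G_k\|^2\le\frac{\eta m}4|r'_k|^2,\qquad\|\delta_{k,m}-\delta_{k,b}\|^2\le\frac{\eta m}4|r_k|^2.$$
For $i\in\mathcal B_b$, write $x_i^\top\delta_{k,m}=z_{k,i}+x_i^\top(\delta_{k,m}-\delta_{k,b-1})$. This gives
$$|\langle\delta_{k,m},G_k\rangle|\le|r_k'|\Big(|z_k|+\frac{\eta m}4|r_k|\Big)\le|r'_k|\,(\mu|r_k|+|q_k|).$$
Adding $\tau u$ increases the squared norm by at most $2\|u\|\|\delta_{k+1,0}\|$. Therefore
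$$\|\delta_{k+1,0}\|^2\le\|\delta_{k,m}\|^2+\tfrac14|r_k|^2+|q_k|^2+6\mu^2|r'_k|^2+2\|u\|X_j\mathbf 1_{j\le1}.\tag{14}$$

Summing (13) and (14), with $Y_{-1}=0$, gives
$$\max\{X_j^2,\tfrac12Y_j^2\}\le2Q_j^2+6\mu^2Y_{j-1}^2+2VX_j\mathbf 1_{j\le1}.\tag{15}$$
So both $X_j$ and $Y_j/\sqrt2$ are at most $\sqrt2Q_j+\sqrt6\mu Y_{j-1}+2V\mathbf 1_{j\le1}$. It follows that
$$X_j+Y_j\le6\,(Q_j+\mu Y_{j-1}+V\mathbf 1_{j\le1}).$$
Multiplying by $\rho^j$ and summing, we obtain
$$X+Y\le6Q+Y/2+12V.\tag{16}$$

**The nonlinear term.** Assume $X\le1/100$. By (1), $q_{k,i}=\phi_i(z_{k,i})\,z_{k,i}$, where $\phi_i(0)=0$ and the $p$-th Taylor coefficient of $\phi_i$ has absolute value at most $2^p$.

Give $\mathbb R^n$ the maximum norm and the entrywise product. Then $\|z\|_\rho\le X$, so
$$\|\phi(z)\|_\rho\le\sum_{p\ge1}(2X)^p\le1/25.$$
Apply (4), using the maximum norm for the first factor and the weighted Euclidean norm for the second factor $z=r-q$. This gives $Q\le(Y+Q)/25$, that is, $Q\le Y/24$. Now (16) yields $X\le12V\le1/200$. ∎

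## B Omitted Proof from Section 4

*Proof of Theorem 4.3.* Let $\Psi(\theta)=\theta-\eta\nabla L(\theta)$, and let $\Pi$ project onto $B$'s coordinates.

**Step 1: a Gaussian view.** Calculation (7) with $\nu=0$ shows that the transcript is within $\alpha/2$ of the linear process $\hat g_t=g_t+H_t\delta_{t-1}+\xi_t$. In that process, $\chi_t=\sum_{\tau\le t}(\hat g_\tau-g_\tau)$ satisfies
$$\chi_t=(I-\eta H_t)\chi_{t-1}+\xi_t.$$
Party $B$'s view is equivalent to its partial sums. These form a Gaussian vector with means $\sum_{\tau\le t}g_\tau^B$ and covariance $\sigma^2\Gamma$, where
$$\Gamma_{t,t'}=\sum_{\tau=1}^{\min(t,t')}M(\tau,t-\tau)M(\tau,t'-\tau)^\top,\qquad M(\tau,l)=\Pi\,D\Psi^l(\theta_\tau).\tag{17}$$
The map $\chi\mapsto\xi$ has norm at most $2$, so $\mathrm{Cov}(\chi)\succeq\sigma^2I/4$. Passing to a principal submatrix gives $\Gamma\succeq I/4$.

By the formula for the relative entropy of Gaussians and Pinsker's inequality, it suffices to encode the mean within $c\alpha\sigma$ in Euclidean norm and $\Gamma$ within $c\alpha$ in Frobenius norm. As in Theorem 4.1, the mean takes $O(Rd_B\log^3(R/\sigma))$ bits.

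**Step 2: the tube is invariant.** Let $\theta\in\mathcal T$. By (1), $\ell''(\theta^\top x_i,y_i)=w_i(1+\varepsilon_i)$ with $0<w_i\le1/4$ and $|\varepsilon_i|\le1/2$. For $v\in\mathbb C^d$, put $\omega=\frac1n\sum_iw_i|x_i^\top v|^2$. Then $H=\nabla^2L(\theta)$ satisfies
$$\mathrm{Re}(v^*Hv)\ge\omega/2,\qquad\|Hv\|^2\le9\omega/16.$$
Hence $\|I-\eta H\|\le1$. The tube is convex, so $\Psi$ is nonexpansive on it, and
$$\|\mathrm{Im}\,\Psi(\theta)\|\le\|\Psi(\theta)-\Psi(\mathrm{Re}\,\theta)\|\le\|\mathrm{Im}\,\theta\|.$$
Thus every $\Psi^l$ is holomorphic on $\mathcal T$, with $\|D\Psi^l\|\le1$.

**Step 3: compression in both variables.** Lemma 3.2 shows that the exact iterates have norm $O(R)$ up to time $2T+1$. By nonexpansiveness, every run of length $T+1$ that starts within distance $1$ of some $\theta_\tau$, $\tau\le T$, is $O(R)$-bounded. Apply Theorem 3.1 with this radius and $T+1$ epochs. We obtain $\mathcal V\subseteq\mathbb R^{\{0,\dots,T\}}$ of dimension $k=O(R\log(2T)\log(1/\epsilon))$.

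Fix an entry $(i,j)$ of $M$, and regard it as a matrix $U$ indexed by $0\le\tau,l\le T$.

- For fixed $l$, the sequence $\tau\mapsto U_{\tau l}$ is within $\epsilon$ of $\mathcal V$. This is Theorem 3.1 with $F=(D\Psi^l)_{ij}$.
- For fixed $\tau$, replace the derivative by a difference quotient of $\Psi^l_i$, with step $\sqrt\epsilon$ in coordinate $j$. By Step 2 and Cauchy's estimate, the error is at most $6\sqrt\epsilon$. As sequences in $l$, both terms in the numerator are within $O(R\epsilon)$ of $\mathcal V$. So $l\mapsto U_{\tau l}$ is within $O(R\sqrt\epsilon)$ of $\mathcal V$.

If $P$ is the orthogonal projection onto $\mathcal V$, then
$$\|U-PUP\|_F\le\|U-PU\|_F+\|U-UP\|_F=O(RT\sqrt\epsilon).$$
Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of $\mathcal V$. We have shown that, up to an entrywise error of $O(RT\sqrt\epsilon)$,
$$M(\tau,l)\approx\sum_{p,q\le k}\phi_p(\tau)\phi_q(l)\,C_{pq},$$
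where the matrices $C_{pq}\in\mathbb R^{d_B\times d}$ have entries bounded by $T+1$.

**Step 4: the summary.** Substitute this approximation in (17). Each block of the result is a linear combination of the $d_B\times d_B$ matrices $C_{pq}C_{p'q'}^\top$. The coefficients do not depend on the data and are bounded by $T$.

Take $\epsilon=(\alpha/(RTd))^C$, and store these $k^4$ matrices with entrywise accuracy $\epsilon$. Since $k\le T+1$, the total error in $\Gamma$ is at most $\sqrt\epsilon$ times a fixed polynomial in $R,T,d$. For large $C$ this is at most $c\alpha$, and symmetrizing does not increase it.

The storage is $O(k^4d_B^2\log(1/\epsilon))$ bits. By (5), $\log(1/\epsilon)=O(\log(R/\sigma))$, which gives the stated bound. The proof used no property of $B$'s coordinates other than their number. ∎

## C Omitted Proof from Section 5

*Proof of Corollary 5.2.* Let $a_i\in\{0,1\}$ be a fair bit and set $x_i^A=a_i/\sqrt2$. Independently, draw $x_i^B$ uniformly from the sphere of radius $1/\sqrt2$. Let $\Pr(y_i=1\mid x_i)=S(a_i)$. The population loss $\bar L$ is minimized at $\theta^\circ=(\sqrt2,0)$. Put
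$$\Lambda=\mathbb E\,xx^\top=\mathrm{diag}\big(\tfrac14,\tfrac1{2d_B}I\big),\qquad\|v\|_\Lambda^2=v^\top\Lambda v.$$
We establish three events, each of probability at least $1-\alpha/4$.

**The minimizer.** For $z=v^\top x$, a direct computation gives $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. Since $\ell''$ is bounded below on $[-4,4]$, for $\|v\|_\Lambda\le1$ we get
$$\bar L(\theta^\circ+v)-\bar L(\theta^\circ)\ge c\,\mathbb E\big[z^2\mathbf 1_{|z|\le3}\big]\ge c\,(\mathbb Ez^2-\mathbb Ez^4/9)\ge\tfrac{2c}3\|v\|_\Lambda^2.$$
The loss is $1$-Lipschitz, so symmetrization and contraction [17, Theorem 4.12] give
$$\mathbb E\sup_{\|v\|_\Lambda\le r}\big|(L-\bar L)(\theta^\circ+v)-(L-\bar L)(\theta^\circ)\big|\le4r\sqrt{d/n}.$$
Take $r=C\sqrt{d/n}$, which is at most $1$ for large $d_B$. By Markov's inequality, with the required probability $L$ exceeds $L(\theta^\circ)$ on the whole boundary of this ellipsoid. By convexity, a minimizer $\theta^*$ lies inside it. Hence
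$$\|\theta^*\|\le\sqrt2+r\sqrt{2d_B}=O(1).$$

**Condition 1.** We have $x^\top\Lambda^{-1}x\le d_B+2$. By the matrix Chernoff bound [18, Theorem 1.1], every batch has second moment matrix between $\Lambda/2$ and $2\Lambda$, except with probability $2md\exp(-cs/d)$. All scores on the relevant ball are $O(1)$, so we may take $\lambda=c/d_B$.

**Condition 2.** Fix $i$, and condition on the other records in its batch. Since $s-1<d_B(d_B+1)/2$, some symmetric matrix $Q$ with $\|Q\|_F=1$ is orthogonal to all their matrices $x_j^B(x_j^B)^\top$. Pairing with $Q$ shows that it suffices to bound $|(x_i^B)^\top Qx_i^B|$ from below.

Write $x_i^B=G/(\sqrt2\|G\|)$, with $G$ standard Gaussian. The Carbery–Wright inequality [19] states that every quadratic polynomial $f\ne0$ satisfies
$$\Pr\big(|f(G)|\le t\,(\mathbb Ef(G)^2)^{1/2}\big)\le C\sqrt t.$$
Here $\mathbb E(G^\top QG)^2\ge2$. Also $\|G\|^2\le2d_B$ except with exponentially small probability. A union bound over $i$ gives $\gamma=c/(n^2d_B)$.

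**Recovery.** Apply Theorem 5.1 with $\epsilon=0.01$ and failure probability $\alpha/4$, using the largest learning rate it permits. Its polynomial $P$ is bounded by a polynomial in $d_B$. So $\sigma=d_B^{-C}$ and $T=m\lceil P\log(1/\sigma)\rceil$ meet both its conditions and (5), for large $C$. By (9) and nonexpansiveness, the exact iterates have norm at most $2\|\theta^*\|+1/2=O(1)$.

On the events above, $\frac1n\sum_i(x_i^\top\theta^*-a_i)^2\le2r^2=O(1/d_B)$. Thus $|\hat w_i-S'(a_i)|\le0.015$ for all but an $O(1/d_B)$ fraction of the individuals. Since $S'(0)=0.25$ and $S'(1)<0.2$, comparing $\hat w_i$ with $0.22$ recovers their bits.

The average advantage is therefore at least $0.49-o(1)$. Corollary 4.2, with $\alpha=\beta=0.01$, gives $\sqrt{K/n}\ge0.47-o(1)$. Hence $K\ge n/5\ge md_B^2/10$ for large $d_B$. ∎
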